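# Autoregression Approximation of a Small-Noise Diffusion without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milstein and Nussbaum proved that a scalar diffusion on $[0,1]$ with known constant noise level $\epsilon$ is asymptotically equivalent, in Le Cam's sense, to its Gaussian Euler scheme with $n$ steps. Their assumptions are that the unknown drift is uniformly Lipschitz and uniformly bounded at the origin, and that $\epsilon\to0$, $n\epsilon\to\infty$. We give a short elementary proof under the same assumptions, with an explicit bound of the same order. The only likelihood ratio that occurs is that of two Euler schemes on a finite grid. No stochastic integral, Girsanov theorem, Hellinger process or entropy inequality is used.

*Mathematics Subject Classification.* 62B15, 62M10, 60J60.

*Key words and phrases.* Deficiency distance, Euler scheme, autoregression, total variation, asymptotic sufficiency.

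## 1 Introduction

Let $W$ be a standard Brownian motion and let $\epsilon>0$ be known. Suppose that an unknown function $f$ is to be recovered from the path

$$y(t)=\int_0^t f(y(s))\,ds+\epsilon W(t),\qquad t\in[0,1]. \tag{1}$$

For Lipschitz $f$, Picard iteration solves this equation uniquely for each continuous path of $W$. The discrete counterpart of (1) is the autoregression

$$Y_i=Y_{i-1}+n^{-1}f(Y_{i-1})+\epsilon n^{-1/2}\xi_i,\qquad i=1,\dots,n,\quad Y_0=0, \tag{2}$$

with independent standard normal $\xi_i$.

Following the work of Brown and Low (1996) on regression, Milstein and Nussbaum (1996) showed that (1) and (2) are asymptotically equivalent over Lipschitz classes when $\epsilon\to0$ and $n\epsilon\to\infty$. Dalalyan and Reiß (2006) treated ergodic diffusions. Genon-Catalot and Larédo (2014) and Mariucci (2016) admitted nonconstant diffusion coefficients by means of random time changes.

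The original proof interpolates (2) by Brownian bridges and obtains densities on path space from the theorem of Girsanov (1960). It compares them by a Hellinger process inequality from Jacod and Shiryaev (1987), and then uses moment bounds for the diffusion and for the Brownian supremum. The shortest earlier route known to us replaces the Hellinger process by relative entropy and Pinsker's inequality. This is the method of Dalalyan and Tsybakov (2012) and Dalalyan (2017) for Langevin samplers; see also Lu (2026). Both routes rest on Itô integration and on a change of measure on path space, which must be justified for unbounded drifts.

The proof below neither cites nor reproves that theory. In its place stand a product of normal densities, the inequality $1-e^{-u}\le u$, and one application of Gronwall's lemma. Written out in full, it is about as long as the entropy argument is with Girsanov's and Pinsker's theorems taken for granted.

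The ingredients have precedents. The bridge interpolation is that of Milstein and Nussbaum. Measuring the drift error along the Euler path is as in Dalalyan (2017). Ganesh and Talwar (2020) compared a coarse scheme with an arbitrarily fine one to bound Rényi divergences of Langevin samplers with strongly convex potentials. Convergence of the Euler scheme goes back to Maruyama (1955), and products of normal densities are the usual motivation for Girsanov's formula. Our contribution is to combine these into a self-contained proof of the equivalence theorem.

We recall the notions involved; see Le Cam (1986). Put $\|P-Q\|=\sup_A|P(A)-Q(A)|$, which is half the $L_1$ distance. For experiments $\mathbb E=(P_f)_{f\in\Sigma}$ and $\mathbb F=(Q_f)_{f\in\Sigma}$ on Polish spaces, let

$$\delta(\mathbb E,\mathbb F)=\inf_K\sup_{f\in\Sigma}\|KP_f-Q_f\|,\qquad \Delta(\mathbb E,\mathbb F)=\max\{\delta(\mathbb E,\mathbb F),\delta(\mathbb F,\mathbb E)\},$$

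where $K$ runs over Markov kernels. Asymptotic equivalence means that $\Delta\to0$.

We write $d(X,X')$ for the total variation distance between the laws of $X$ and $X'$. It does not increase when the same kernel is applied to both. On a metric space,

$$d(X,X')=\sup\{|Eg(X)-Eg(X')| : g\text{ continuous},\ 0\le g\le1\}, \tag{3}$$

since bounded continuous functions are dense in $L_1$ of any finite Borel measure.

## 2 Methodology and Main Result

The method is to compare the $n$-step scheme with an $m$-step scheme, where $m$ is a multiple of $n$. This is a finite-dimensional problem, and the resulting bound does not depend on $m$. It therefore also holds for the limit as $m\to\infty$, which is the diffusion.

For $M>0$ let

$$\Sigma_M=\{f:\mathbb R\to\mathbb R\ :\ |f(0)|\le M,\ |f(u)-f(v)|\le M|u-v|\text{ for all }u,v\}.$$

Denote by $\mathbb E_\epsilon$ the experiment of observing $y$, and by $\mathbb F_{\epsilon,n}$ that of observing $(Y_1,\dots,Y_n)$, both with parameter set $\Sigma$.

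**Theorem 1.** *Let $\Sigma\subset\Sigma_M$. For all $\epsilon>0$ and $n\ge1$,*

$$\Delta(\mathbb E_\epsilon,\mathbb F_{\epsilon,n})\le\rho:=M^2e^M\,\frac{1+\epsilon}{n\epsilon}+\frac{M}{\sqrt n}.$$

*In particular, if $\epsilon\to0$ and $\epsilon n_\epsilon\to\infty$, then $\mathbb E_\epsilon$ and $\mathbb F_{\epsilon,n_\epsilon}$ are asymptotically equivalent.*

REMARK 1. The second assertion is Theorem 1 of Milstein and Nussbaum, and $\rho$ has the order $(n\epsilon)^{-1}+n^{-1/2}$ that they obtained. The bound also tends to zero when $\epsilon$ is fixed and $n\to\infty$.

REMARK 2. The proof uses that the errors in (2) are Gaussian and that the noise level is constant. It makes no claim about models without these properties.

Fix $f\in\Sigma_M$. Put $[t]_k=\lfloor kt\rfloor/k$, and define the Euler path $x_k\in C[0,1]$ recursively by

$$x_k(t)=\int_0^t f\big(x_k([s]_k)\big)\,ds+\epsilon W(t). \tag{4}$$

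For a path $z$ starting at $0$, let $T_mz=(z(1/m),\dots,z(1))$. Let $L_mz$ be the polygon that agrees with $z$ at $0,1/m,\dots,1$. By (4), $T_nx_n$ has the law of $(Y_1,\dots,Y_n)$.

Let $K_m$ be the following kernel from $\mathbb R^m$ to $C[0,1]$: draw the polygon from the origin through the given grid values, and add an independent copy of $\epsilon(W-L_mW)$. This kernel does not involve $f$.

**Lemma 1.** *If $k$ divides $m$, then $K_m$ is the conditional law of $x_k$ given $T_mx_k$.*

**Lemma 2.** *If $n$ divides $m$, then $d(T_mx_n,T_mx_m)\le\rho$.*

**Lemma 3.** *For every continuous path of $W$, $x_m\to y$ uniformly as $m\to\infty$.*

The lemmas are proved in Section 4.

**Proof of Theorem 1.** Let $m$ be a multiple of $n$. By Lemma 1, the same kernel $K_m$ turns $T_mx_n$ into $x_n$ and $T_mx_m$ into $x_m$, in law. Lemma 2 then gives

$$|Eg(x_n)-Eg(x_m)|\le\rho$$

for every continuous $g:C[0,1]\to[0,1]$. Let $m\to\infty$ through multiples of $n$. By Lemma 3, bounded convergence and (3),

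$$d(x_n,y)\le\rho\qquad\text{for every }f\in\Sigma_M. \tag{5}$$

Sampling the diffusion gives $T_ny$, whose law is within $\rho$ of that of $T_nx_n$, that is, of the data (2). Conversely, $K_n$ applied to the data (2) gives the law of $x_n$, which is within $\rho$ of that of $y$. Neither $T_n$ nor $K_n$ depends on $f$, so both deficiencies are at most $\rho$. $\square$

## 3 Sampling from a Diffusion

The same inequality yields the second result of Milstein and Nussbaum, on discrete observation of (1). The grid here includes the endpoint $t=1$.

**Theorem 2.** *Let $\Sigma\subset\Sigma_M$. The experiment of observing $T_ny$ is within $\Delta$-distance $2\rho$ of $\mathbb E_\epsilon$. If $\epsilon\to0$ and $n\epsilon\to\infty$, then $T_n$ is asymptotically sufficient: it is sufficient for a family of laws whose total variation distance from the laws of $y$ tends to zero uniformly in $f$.*

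**Proof.** By Lemma 1, $T_n$ is sufficient for the laws of $x_n$, so (5) gives the second assertion. Applying $K_n$ to $T_ny$ produces a law within $d(T_ny,T_nx_n)\le\rho$ of that of $x_n$, and hence within $2\rho$ of that of $y$. The opposite deficiency is zero. $\square$

## 4 Proofs of lemmas

Put $s_j=j/m$ and $\eta_j=\sqrt m\,(W(s_{j+1})-W(s_j))$. The variables $\eta_0,\dots,\eta_{m-1}$ are independent and standard normal. If $k$ divides $m$, then (4) gives

$$x_k(s_{j+1})=x_k(s_j)+m^{-1}f\big(x_k([s_j]_k)\big)+\epsilon m^{-1/2}\eta_j, \tag{6}$$

where $[s_j]_k$ is one of $s_0,\dots,s_j$. In particular, $x_k(s_j)$ is a function of $\eta_0,\dots,\eta_{j-1}$.

**Proof of Lemma 1.** The path $x_k-\epsilon W$ is affine on each $[s_j,s_{j+1}]$, so

$$x_k=L_mx_k+\epsilon(W-L_mW).$$

The covariance $t\mapsto EW(t)W(s_j)=\min(t,s_j)$ is unchanged by $L_m$. Hence $W-L_mW$ is uncorrelated with $T_mW$, and the two are independent because they are jointly Gaussian. By (6), $T_mx_k$ is a function of $T_mW$. $\square$

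**Proof of Lemma 2.** We may assume $\rho\le1$. Let $\varphi$ be the standard normal density. By (6), for $k=n$ and for $k=m$ the vector $T_mx_k$ has the density

$$p_k(z)=\prod_{j=0}^{m-1}\frac{\sqrt m}{\epsilon}\,\varphi\!\left(\frac{z(s_{j+1})-z(s_j)-m^{-1}f(z([s_j]_k))}{\epsilon/\sqrt m}\right),\qquad z(0)=0.$$

At $z=T_mx_n$, the $j$-th argument of $\varphi$ is $\eta_j$ for $k=n$ and $\eta_j+a_j$ for $k=m$, where

$$a_j=\frac{f(x_n([s_j]_n))-f(x_n(s_j))}{\epsilon\sqrt m}.$$

At this point, therefore, $p_m/p_n=e^{-S-V/2}$, with $S=\sum_j a_j\eta_j$ and $V=\sum_j a_j^2$. Since $1-e^{-u}\le u$,

$$d(T_mx_n,T_mx_m)=\int(p_n-p_m)^+=E\big(1-e^{-S-V/2}\big)^+\le ES^++\tfrac12EV. \tag{7}$$

To bound the right side, write $\|\cdot\|_2$ for the $L_2$ norm of a random variable and put $b_i=\|f(x_n(i/n))\|_2$. From $|f(u)|\le M(1+|u|)$ and (4),

$$b_i\le M(1+\epsilon)+\frac Mn\sum_{l=0}^{i-1}b_l.$$

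By induction, $b_i\le M(1+\epsilon)(1+M/n)^i\le M(1+\epsilon)e^M$ for $0\le i\le n$. Next,

$$x_n(t)-x_n([t]_n)=(t-[t]_n)\,f(x_n([t]_n))+\epsilon\big(W(t)-W([t]_n)\big),$$

so the Lipschitz condition gives

$$\|a_j\|_2\le\frac{M}{\epsilon\sqrt m}\left(\frac{M(1+\epsilon)e^M}{n}+\frac{\epsilon}{\sqrt n}\right)=\frac{\rho}{\sqrt m}.$$

Thus $EV\le\rho^2$. Each $a_j$ is a function of $\eta_0,\dots,\eta_{j-1}$, so the terms of $S$ are centered and uncorrelated, and $ES^2=EV$. It follows that $ES^+=\frac12E|S|\le\rho/2$. The right side of (7) is therefore at most $(\rho+\rho^2)/2\le\rho$. $\square$

**Proof of Lemma 3.** Let $D(t)=\max_{s\le t}|x_m(s)-y(s)|$ and $\omega_m=\sup_{s}|y([s]_m)-y(s)|$. Subtracting (1) from (4) gives

$$D(t)\le M\omega_m+M\int_0^tD(s)\,ds.$$

By Gronwall's lemma, $D(1)\le Me^M\omega_m$. This tends to zero because $y$ is uniformly continuous. $\square$
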